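# A SHORT PROOF OF BRETAGNOLLE'S INEQUALITY FOR U-STATISTICS OF ORDER 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Bretagnolle's moment inequality for the canonical part of a U-statistic of order 2 (i.i.d. sample, bounded symmetric kernel). It rests on the Cauchy–Schwarz inequality and a count of partitions, and it lowers the constant from $80\pi$ to $16$.

**Résumé.** Nous donnons une preuve élémentaire de l'inégalité de moments de Bretagnolle pour la partie canonique d'une U-statistique d'ordre 2 (échantillon i.i.d., noyau symétrique borné). Elle repose sur l'inégalité de Cauchy–Schwarz et un dénombrement de partitions, et ramène la constante de $80\pi$ à $16$.

**AMS Subject Classification.** 60E15, 60F10.

*Keywords and phrases:* U-statistics, moment inequalities, large deviations.

## 1. Introduction and main result

Let $\xi,\eta,\xi_1,\dots,\xi_n$ ($n\ge2$) be independent real random variables with common law $F$, and let $f:\mathbb R^2\to\mathbb R$ be Borel, bounded and symmetric. We write

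$$\pi_2f(x,y)=f(x,y)-Ef(x,\eta)-Ef(\xi,y)+Ef(\xi,\eta),\tag{1}$$

$$U_n=U_n^{(2)}(\pi_2f)=\sum_{1\le i\ne j\le n}\pi_2f(\xi_i,\xi_j).$$

The kernel $\pi_2f$ is symmetric and *canonical*: its $F$-integral in either variable is zero.

If $|\pi_2f|\le c$ and $\sigma^2=E\,\pi_2f(\xi,\eta)^2$, Arcones and Giné [1] bound $|U_n|$ by a multiple of $\max(n\sigma x,\,c\sqrt n\,x^{3/2})$ outside an event of probability $O(e^{-x})$. The first term dominates only for $x\le n\sigma^2/c^2$, a range too short for wavelet kernels of high resolution. To handle such kernels, Bretagnolle [3] introduced the two functionals below.

Let $(I_\lambda\mid\lambda\in D)$ be a finite or countable Borel partition of $\mathbb R$. We identify each cell with its indicator. Put $p_\lambda=F(I_\lambda)$, and let $a_{\lambda,\mu}$ be the supremum of $f^2$ on $I_\lambda\times I_\mu$. A *collection* is a finite or countable family $(\tau_s)$ of permutations of $D$ such that every pair $(\lambda,\mu)$ satisfies $\mu=\tau_s(\lambda)$ for some $s$. Then

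$$v=v_D(F)=\sum_\lambda p_\lambda^2,\qquad \|f\|_D^2=\inf_{(\tau_s)}\ \sum_s\ \sup_\lambda a_{\lambda,\tau_s(\lambda)},$$

where the infimum runs over all collections. We assume throughout that $0<\|f\|_D<\infty$, since the moment bounds are trivial otherwise. Let $\mathcal N$ be standard normal, so that $E\mathcal N^{2k}=1\cdot3\cdots(2k-1)$.

Our purpose is to give a short proof of the following result, which is Theorem 1 of [3] with $16$ in place of $80\pi$.

**Theorem 1.** *For every bounded symmetric $f$, every partition $D$ and every integer $k\ge1$,*

$$EU_n^{2k}\le16^{2k}\,(E\mathcal N^{2k})^4\,\|f\|_D^{2k}\,\max\big((n^2v)^k,\ n^2v\big).$$

**Corollary 1.** *Under the same assumptions, for every $x>0$,*

$$P\big(|U_n|\ge32\,x\,\|f\|_D\max(n\sqrt v,1)\big)\le\exp(4-2\sqrt x).$$

If its last two estimates are left out, the same proof gives a more precise bound.

**Theorem 2.** *Under the same assumptions, let $Y$ be Poisson with mean $t=n\sqrt v$. For every integer $k\ge1$,*

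$$EU_n^{2k}\le(4\|f\|_D)^{2k}\,E\big[\big((Y-t)^2-Y\big)^{2k}\big].$$

*For no $k$ does this remain true for all $n,F,f,D$ when $4$ is replaced by a positive number less than $1$.*

The *Discussion* develops three points.

**Remark 1:** The proof needs no decoupling, no symmetrization, and no Khinchin or Rosenthal inequality.

**Remark 2:** The expansion of the moment is classical. The point is that all its terms are bounded by one short argument (Lemma 2).

**Remark 3:** Theorem 2 shows that an example given in [3] is extremal up to the factor $4$.

## 2. Discussion

a) *About earlier proofs* (Remark 1).

The proof in [3] starts with de la Peña's decoupling [4], symmetrization and a comparison with a Gaussian chaos. Convexity then reduces the problem to a bilinear form in two multinomial vectors. These are compared with Poisson vectors, whose moments are estimated case by case according to the sizes of the $np_\lambda$.

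The shortest other route that we know goes through Giné, Latała and Zinn [6]. Their Proposition 2.1 and inequality (2.18), together with decoupling, show that for a canonical symmetric $h$ the moment of order $2k$ of $\sum_{i\ne j}h(\xi_i,\xi_j)$ is at most

$$K^kk^{2k}\Big[(n^2Eh^2)^k+k^k\,n\,E\big(nE_\eta h^2(\xi,\eta)\big)^k+k^{2k}n^2Eh^{2k}\Big],$$

with $K$ universal. Combined with Lemma 1 below, this yields Theorem 1 with some constant. That route rests on four tools: decoupling, symmetrization, Khinchin's inequality, and an iterated Rosenthal inequality whose constants have a controlled growth in $k$. Steps 2 and 3 below replace all four.

The results of [6] are of course more general than Theorem 1. Moreover [6] and Houdré and Reynaud-Bouret [7] use Talagrand's inequality to obtain a Gaussian regime, about which we say nothing.

b) *About the method* (Remark 2).

Expansions of moments over partitions or diagrams are standard. See Major [9] for canonical U-statistics, and Schudy and Sviridenko [11] for multilinear polynomials.

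The closest argument that we know is that of Bonnet and Gusakova [2, Lemma 2.1], for Poisson U-statistics. They attach a graph to each partition, discard the edges outside a spanning tree of each component, and integrate leaf by leaf. This requires $L^1$ bounds on the kernel and its sections. Here the available bounds concern $f^2$, so we keep at least two edges at every vertex, and we integrate the vertices of degree two first. The repeated use of Cauchy–Schwarz on variables that occur in two factors is also well known: see Finner [5] and Lovász [8, Lemma 2.3].

c) *About Theorem 2* (Remark 3).

For the uniform law and the indicator of $[0,1/n)^2$, Bretagnolle [3, Remark 3] observes that $U_n$ converges in law to $Y^2-3Y+1$, with $Y$ Poisson of mean $1$. This is the variable of Theorem 2 for $t=1$, and our Appendix uses his example for general $t$. The extremal role of Poisson laws is familiar for sums of independent variables; see Pinelis [10].

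## 3. Proofs

None of the results quoted above is used. By homogeneity we assume $\|f\|_D=1$. Note that $0<v\le1$. We set

$$h=\tfrac14\,\pi_2f,\qquad \nu=F/\sqrt v,\qquad t=n\sqrt v .$$

### 1: Bounds for the kernel

**Lemma 1.** *The function $h$ satisfies*

$$|h|\le1,\qquad \sup_x\int h(x,y)^2\,\nu(dy)\le1,\qquad \iint h^2\,d\nu\,d\nu\le1.\tag{H}$$

*Proof.* Given a collection, put $w_s=\sup_\lambda a_{\lambda,\tau_s(\lambda)}$ and $K_s(x,y)=\sum_\lambda I_\lambda(x)I_{\tau_s(\lambda)}(y)$. Then $f^2\le\sum_sw_sK_s$, and

$$K_s\le1,\qquad EK_s(x,\eta)\le\sup_\lambda p_\lambda\le\sqrt v,\qquad EK_s(\xi,\eta)=\sum_\lambda p_\lambda p_{\tau_s(\lambda)}\le v,$$

the last bound by Cauchy–Schwarz. Since $\sum_sw_s$ can be taken arbitrarily close to $1$, the function $f$ satisfies (H).

By Jensen's inequality, (H) is preserved when either variable is averaged with respect to $F$. So each of the four terms in (1) satisfies (H), and by the triangle inequality so does $h$. □

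### 2: Bounds for graphs

Our graphs are finite and have no loops. Multiple edges are allowed, and are counted with multiplicity in degrees and in products.

**Lemma 2.** *If every vertex of a graph $\Gamma$ has degree at least $2$, then*

$$J(\Gamma):=\int\prod_{\text{edges }ab}|h(x_a,x_b)|\prod_{\text{vertices }a}\nu(dx_a)\le1 .$$

*Proof.* As long as some edge joins two vertices of degree at least $3$, delete it. All degrees remain at least $2$, and $J$ does not decrease because $|h|\le1$. We may therefore assume that every edge has an end of degree $2$.

Let $g(x)=\|h(x,\cdot)\|_{L^2(\nu)}=\|h(\cdot,x)\|_{L^2(\nu)}$. By (H), $g\le1$ and $\int g^2d\nu\le1$.

Integrate the variables of degree $2$, one after another. Each occurs only in the factors of its two edges, and Cauchy–Schwarz replaces each of these two factors by its $L^2(\nu)$ norm in that variable. So there is always one factor per edge. The factor $|h(x_a,x_b)|$ becomes $g(x_b)$ when $x_a$ is integrated, and it becomes $\|g\|_{L^2(\nu)}\le1$ if $x_b$ is integrated as well.

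The remaining vertices $b$ have degree $d_b\ge3$, and all their neighbours have been integrated. Hence

$$J(\Gamma)\le\prod_{b:\ d_b\ge3}\ \int g^{d_b}\,d\nu\le1.\qquad\square$$

### 3: Proof of Theorem 1

We expand the moment:

$$E(U_n/4)^{2k}=\sum E\prod_{r=1}^{2k}h(\xi_{i_{2r-1}},\xi_{i_{2r}}).\tag{2}$$

The sum runs over the words $(i_1,\dots,i_{4k})\in\{1,\dots,n\}^{4k}$ with $i_{2r-1}\ne i_{2r}$ for every $r$. The *pattern* of a word is the partition of $\{1,\dots,4k\}$ that groups the positions carrying the same letter.

If some letter occurs only once, the term vanishes because $h$ is canonical. So only patterns in $\mathcal P_k$ contribute, where $\mathcal P_k$ is the set of partitions that have no singleton and separate $2r-1$ from $2r$ for every $r$.

Let $\rho\in\mathcal P_k$ have $m=|\rho|$ blocks, so that $2\le m\le2k$. Take the blocks as vertices and, for each $r$, join the block of $2r-1$ to the block of $2r$. This graph $\Gamma$ has no loops, and its degrees are the block sizes, so Lemma 2 applies. At most $n^m$ words have pattern $\rho$. Since $F=\sqrt v\,\nu$, each contributes at most $v^{m/2}J(\Gamma)\le v^{m/2}$. Therefore

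$$E(U_n/4)^{2k}\le\sum_{\rho\in\mathcal P_k}t^{|\rho|}\le|\mathcal P_k|\,\max(t^{2k},t^2).\tag{3}$$

To bound $|\mathcal P_k|$, place the positions in increasing order. Position $2r-1$ opens a new block or joins one of at most $2r-2$ blocks. The same holds for position $2r$, since the block of $2r-1$ is forbidden to it. Thus

$$|\mathcal P_k|\le\prod_{r=1}^{2k}(2r-1)^2=\prod_{j=1}^k\big[(4j-3)(4j-1)\big]^2\le\prod_{j=1}^k(4j-2)^4=4^{2k}(E\mathcal N^{2k})^4 .$$

Inserting this in (3) proves Theorem 1. □

### 4: Proof of Corollary 1

The bound is trivial for $x<4$. For $x\ge4$, put $k=\lfloor\sqrt x/2\rfloor\ge1$ and $X=|U_n|/(16\max(t,1))$. The arithmetic–geometric mean inequality gives $E\mathcal N^{2k}\le k^k$, so $EX^{2k}\le k^{4k}$ by Theorem 1. By Markov's inequality,

$$P(X\ge2x)\le\Big(\frac{k^2}{2x}\Big)^{2k}\le8^{-2k}\le e^{-4k}\le e^{4-2\sqrt x}.\qquad\square$$

## Appendix: Proof of Theorem 2

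By the first inequality in (3), the upper bound follows from the identity

$$\sum_{\rho\in\mathcal P_k}t^{|\rho|}=E\big[\big((Y-t)^2-Y\big)^{2k}\big]\qquad(t>0).\tag{4}$$

This is a case of the classical diagram formula for Poisson integrals. We derive it from Bretagnolle's example, which also gives the last assertion of the theorem.

Fix $t>0$ and take a sample of size $N>t$ from the uniform law on $[0,1)$. Put

$$p=t/N,\qquad A=[0,p),\qquad f_N=1_{A\times A},\qquad u=1_A-p .$$

Then $\pi_2f_N(x,y)=u(x)u(y)$. If $S$ is the number of sample points in $A$, the corresponding U-statistic is

$$U_N=(S-t)^2-(1-2p)S-tp .$$

As $N\to\infty$, the factorial moments $N(N-1)\cdots(N-j+1)p^j$ of $S$ tend to $t^j$, which are those of $Y$. Hence $EU_N^{2k}$ tends to the right side of (4).

On the other hand, expanding as in (2) gives

$$EU_N^{2k}=\sum_{\rho\in\mathcal P_k}N(N-1)\cdots(N-|\rho|+1)\prod_{B\in\rho}E\,u(\xi)^{|B|}.$$

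For $d\ge2$ we have $N\,E\,u(\xi)^d=t(1-p)^d+N(1-p)(-p)^d\to t$. So $EU_N^{2k}$ also tends to the left side of (4), and (4) is proved.

Finally, let $D_N$ consist of $A$ and of $N^3$ cells of equal probability that partition $\mathbb R\setminus A$. The matrix $(a_{\lambda,\mu})$ has a single non-zero entry, equal to $1$. Every collection covers this entry, and the cyclic shifts cover it exactly once, so $\|f_N\|_{D_N}=1$. Moreover

$$N^2v_{D_N}(F)=t^2+(1-p)^2/N\to t^2 .$$

The quantity (4) is positive and continuous in $t$. If the bound of Theorem 2 held with a constant $c>0$ in place of $4$, letting $N\to\infty$ would therefore give $1\le c^{2k}$. □
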